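# A short proof of the PAC guarantee for bandit stochastic greedy: A random-order perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Jawanpuria, Mishra and Gurumoorthy (2024). The theorem states that, under every admissible per-iteration policy, their bandit stochastic greedy (BSG) algorithm attains expected value at least $(1-1/e-\epsilon)\mathrm{OPT}-\nu$ with probability at least $1-\delta$. We read each candidate set off a random ordering of the whole ground set and compare the chosen element with the first optimal element in that ordering. This removes the sampling lemma on which the original proof rests. The policy set and all constants are unchanged. Separately, we show that the guarantee also holds under a stricter reading, which the original argument does not reach.

## 1 Introduction

Submodular functions model objectives in which an element becomes less useful as more elements are selected. Formally, a function $F$ on subsets of $\mathcal S=[n]$ is submodular if the gain $g(a|A)=F(A\cup\{a\})-F(A)$ satisfies $g(a|A)\ge g(a|B)$ whenever $A\subseteq B$ and $a\notin B$. It is monotone if all gains are non-negative. Given a non-negative monotone submodular $F$ and $1\le k\le n$, the goal is to approximate

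$$\mathrm{OPT}=\max_{|\mathbf s|\le k}F(\mathbf s).\tag{1}$$

In stochastic submodular maximization (SSM), $F(\mathbf s)=\mathbb E_{\mathbf z}[f(\mathbf s;\mathbf z)]$ with $f\in[0,1]$, and $F$ is seen only through samples. The BSG algorithm of Jawanpuria et al. (2024) repeatedly draws a random candidate set and lets a best-arm identification routine choose from it. They call the output $\mathbf s$ a $(\nu,\delta)$-probably approximately correct (PAC) solution if

$$\mathbb P\big(\mathbb E[F(\mathbf s)]\ge(1-1/e-\epsilon)\mathrm{OPT}-\nu\big)\ge1-\delta.\tag{2}$$

Here the expectation is over the sampling of candidates, and the probability is over the bandit noise. Their Theorem 3.1 gives a set of policies for which (2) holds.

Their proof tracks the optimal elements that have not yet been selected. The number of these elements is random, so the chance of sampling one must be estimated as a function of that number, linearized by concavity, and cancelled against an average. Our contributions are as follows.

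**1** We prove the theorem without tracking these elements. The comparison element is uniform on a fixed optimal set, whatever the algorithm has done so far. One chain of inequalities then gives the greedy recursion. See Section 3.2 and Table 1.

**2** We show that, for the two routines used in BSG, (2) remains true when the raw samples are held fixed inside the expectation. This supplement is not needed for the first result. See Section 3.3.

Table 1: How different proofs bound the expected gain of one iteration.

| Proof | Candidates drawn from | Comparison with | Additional inequality | Noisy gains |
|---|---|---|---|---|
| Mirzasoleiman et al. (2015) | unselected elements | unselected optimal elements | concavity in their number | no |
| Buchbinder et al. (2015) | ground set | the $k$ largest gains, sorted | Chebyshev's sum inequality | no |
| Harshaw et al. (2019) | ground set | an optimal set of size $\le k$ | concavity in its size | no |
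| Jawanpuria et al. (2024) | unselected elements | unselected optimal elements | concavity in their number | yes |
| **This work** | unselected elements | the first optimal element | none | yes |

Complete proofs are in the appendix.

## 2 Related work

We recall the arguments closest to ours and indicate what we take from them.

### 2.1 Submodular maximization

**Greedy approaches.** The recursion that ends our proof is due to Nemhauser et al. (1978). Mirzasoleiman et al. (2015) analyzed Stochastic Greedy by comparing its choice with a random sampled optimal element, an idea we keep. Buchbinder et al. (2015, Appendix A) and Harshaw et al. (2019, Lemmas 4–6) study variants that sample from the whole ground set and evaluate gains exactly.

The argument of Harshaw et al. is the closest to ours. It averages over a fixed optimal set, and its concavity step is needed only because that set may have fewer than $k$ elements. Our random ordering makes such an average available for BSG, whose sampling pool depends on its history.

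**Random-order approaches.** In random-order streams, Agrawal et al. (2019) and Liu et al. (2021) reinsert previously chosen elements so that all optimal elements remain equally likely to appear. We use the same principle, but only in the analysis.

### 2.2 Stochastic submodular maximization (SSM)

Roy Chaudhuri et al. (2022) combined Stochastic Greedy with best-arm identification for prototype selection. Fourati et al. (2024) studied a related algorithm for regret minimization. Jawanpuria et al. (2024) treat general SSM problems with iteration-dependent accuracies. We know of no other proof of their theorem.

### 2.3 Best-arm identification problem

A $(\nu,\delta)$-PAC routine returns, with probability at least $1-\delta$, an arm whose mean is within $\nu$ of the largest mean. For rewards in $[0,1]$, naive elimination (NE) is such a routine (Even-Dar et al., 2006). So is the approximate best arm (ABA) algorithm when $\delta\le0.05$ (Hassidim et al., 2020, Theorem 1). Like the original proof, our main proof uses no other property of these routines.

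## 3 Proposed approach

### 3.1 Bandit stochastic greedy (BSG)

Let $r=\lceil (n/k)\log(1/\epsilon)\rceil$ and $\mathbf s_0=\emptyset$. A policy is a list $\{(\nu_i,\delta_i)\}_{i=1}^k$ of positive parameters. Write $g_i(a)=g(a|\mathbf s_{i-1})$, so that $g_i(a)=0$ for $a\in\mathbf s_{i-1}$.

In iteration $i$, BSG draws a uniformly random $r$-subset $\mathcal R_i$ of $\mathcal S\setminus\mathbf s_{i-1}$, taking all remaining elements if there are fewer than $r$. Using fresh samples, a PAC routine returns $s_i\in\mathcal R_i$ such that, for every input $(\mathbf s_{i-1},\mathcal R_i)$,

$$g_i(s_i)\ge\max_{a\in\mathcal R_i}g_i(a)-\nu_i\tag{3}$$

holds with probability at least $1-\delta_i$. Then $\mathbf s_i=\mathbf s_{i-1}\cup\{s_i\}$.

We represent the two sources of randomness in (2) by independent variables.

**Candidate sets.** Let $\pi_i$ be a uniformly random ordering of $\mathcal S$. The set $\mathcal R_i$ consists of its first $r$ entries outside $\mathbf s_{i-1}$.

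**Bandit noise.** Let $u_i$ be uniform on $(0,1]$. Divide $(0,1]$ into consecutive intervals, one per candidate in decreasing order of gain, whose lengths are the routine's output probabilities. The answer $s_i$ is the candidate whose interval contains $u_i$. This is standard inverse transform sampling. Since the good answers come first,

$$u_i\le1-\delta_i\quad\Longrightarrow\quad\text{(3) holds, whatever the input.}\tag{4}$$

This representation does not change the algorithm. In an actual run, $u_i$ can be recovered by drawing a uniform point from the interval of the returned candidate.

### 3.2 Policies which guarantee a $(\nu,\delta)$-PAC solution

**Theorem 3.1** (Jawanpuria et al., 2024, Theorem 3.1)**.** *Let $\epsilon\in(0,1-1/e)$ and $\beta=1-(1-\epsilon)/k$. Suppose that the policy satisfies*

$$\sum_{i=1}^k\delta_i=\delta,\qquad(1-\epsilon)\sum_{i=1}^k\beta^{k-i}\nu_i\le\nu.\tag{5}$$

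*Then BSG with any PAC routine, in particular NE or ABA, returns a $(\nu,\delta)$-PAC solution:*

$$\mathbb P_u\big(\mathbb E_\pi[F(\mathbf s_k)]\ge(1-1/e-\epsilon)\mathrm{OPT}-\nu\big)\ge1-\delta.$$

*Proof.* We compare $s_i$ with the first optimal element of $\pi_i$. Appendix B contains the whole argument. $\square$

*Remark* 3.2. The original proof takes expectations on the event that every call succeeds. That event may depend on the candidate sets, so conditioning on it may bias them. We use its sub-event $\{u_i\le1-\delta_i\ \forall i\}$, which is independent of the orderings and still has probability at least $1-\delta$.

*Remark* 3.3. If every unselected element is a candidate, the same proof applies with $r=n$ and $\epsilon=0$. This gives the guarantee for the bandit greedy variant (Jawanpuria et al., 2024, Theorem C.2).

### 3.3 BSG with the samples held fixed

A stricter reading of (2) holds the samples $\mathbf z$ themselves fixed while averaging over the candidate sets. The guarantee is true in this sense too.

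**Theorem 3.4.** *Assume (5). Let BSG use NE, or ABA with all $\delta_i\le0.05$, with or without sharing samples across arms. For any function $W$ of the samples and coins supplied to the routine,*

$$\mathbb P\big(\mathbb E[F(\mathbf s_k)\mid W]\ge(1-1/e-\epsilon)\mathrm{OPT}-\nu\big)\ge1-\delta.$$

*Proof.* Appendix C combines the same comparison with an exponential moment bound. $\square$

*Remark* 3.5. No argument that uses only the PAC property, including the original one, can give this reading. Take $k=1$, $n=6$, $\epsilon=e^{-5/6}$, $\nu=\nu_1=0.01$ and $\delta\le4/5$. Let $F(A)=1$ if $1\in A$ and $F(A)=0$ otherwise. Five of the six candidate sets contain the element $1$.

Consider a routine that, with probability $5\delta/4$, picks one of these five sets uniformly and errs on the other four. Otherwise it is exact. It fails with probability at most $\delta$ on each input. Yet, with probability $5\delta/4$, the expected value given its coins is $1/6<1-1/e-\epsilon-\nu$.

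## 4 Conclusion

The first optimal element of a random ordering is uniform on the optimal set, and with probability at least $1-\epsilon$ it is either a candidate or already selected. In both cases, a successful bandit call gains at least as much as that element, up to $\nu_i$. The PAC guarantee of BSG follows from this observation and the classical greedy recursion.

## References

S. Agrawal, M. Shadravan, and C. Stein. Submodular secretary problem with shortlists. In *ITCS*, 2019.

N. Buchbinder, M. Feldman, and R. Schwartz. Comparing apples and oranges: Query tradeoff in submodular maximization. In *SODA*, 2015. arXiv:1410.0773.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

F. Fourati, C. J. Quinn, M.-S. Alouini, and V. Aggarwal. Combinatorial stochastic-greedy bandit. In *AAAI*, 2024. arXiv:2312.08057.

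C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*, 2019. arXiv:1904.09354.

A. Hassidim, R. Kupfer, and Y. Singer. An optimal elimination algorithm for learning a best arm. In *NeurIPS*, 2020. arXiv:2006.11647.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

P. Jawanpuria, B. Mishra, and K. S. Gurumoorthy. Revisiting stochastic submodular maximization with cardinality constraint: A bandit perspective. *TMLR*, 2024.

P. Liu, A. Rubinstein, J. Vondrák, and J. Zhao. Cardinality constrained submodular maximization for random streams. In *NeurIPS*, 2021. arXiv:2111.07217.

B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. In *AAAI*, 2015. arXiv:1409.7938.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

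A. Roy Chaudhuri, P. Jawanpuria, and B. Mishra. ProtoBandit: Efficient prototype selection via multi-armed bandits. arXiv:2210.01860, 2022.

# Appendix

## A Organization

1. Section B proves the main theorem.
2. Section C proves the supplementary Theorem 3.4. Section B does not depend on it.

## B Proof of Theorem 3.1

By the union bound, with probability at least $1-\delta$ we have $u_i\le1-\delta_i$ for all $i$. Fix such a $u$. Only the orderings remain random, and by (4), inequality (3) always holds. By monotonicity, we may fix an optimal set $O$ with exactly $k$ elements.

Let $o_i$ be the first element of $O$ in $\pi_i$, and let $H_i$ be the event that it lies among the first $r$ entries. Until $O$ is met, each new entry lies in $O$ with probability at least $k/n$. Hence

$$\mathbb P(H_i)\ge1-(1-k/n)^r\ge1-\epsilon.$$

Relabelling the elements of $O$ does not affect $H_i$, so $o_i$ is uniform on $O$ given $H_i$. On $H_i$, either $o_i\in\mathcal R_i$ and (3) applies, or $o_i\in\mathbf s_{i-1}$ and its gain is zero. In both cases $g_i(s_i)\ge g_i(o_i)-\nu_i$.

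Put $D_i=\mathrm{OPT}-\mathbb E[F(\mathbf s_i)]$. Since gains are non-negative and $\pi_i$ is independent of $\mathbf s_{i-1}$,

$$
\begin{aligned}
D_{i-1}-D_i=\mathbb E[g_i(s_i)]&\ge(1-\epsilon)\,\mathbb E[g_i(s_i)\mid H_i]\\
&\ge(1-\epsilon)\Big(\frac1k\,\mathbb E\sum_{a\in O}g_i(a)-\nu_i\Big)
\ge(1-\epsilon)\Big(\frac{D_{i-1}}k-\nu_i\Big).
\end{aligned}\tag{6}
$$

The last step uses $\sum_{a\in O}g(a|A)\ge F(A\cup O)-F(A)\ge\mathrm{OPT}-F(A)$, which follows from submodularity and monotonicity.

Thus $D_i\le\beta D_{i-1}+(1-\epsilon)\nu_i$. Since $D_0\le\mathrm{OPT}$ and $\beta^k\le e^{\epsilon-1}\le1/e+\epsilon$, condition (5) gives

$$D_k\le\beta^k\,\mathrm{OPT}+(1-\epsilon)\sum_{i=1}^k\beta^{k-i}\nu_i\le(1/e+\epsilon)\,\mathrm{OPT}+\nu.\qquad\square$$

## C Proof of Theorem 3.4

### C.1 A moment bound for NE and ABA

In this subsection, $(\nu,\delta)$ are the parameters of a single call on $N$ arms with means $\mu(a)$. NE pulls each arm $\lceil2\nu^{-2}\log(N/\delta)\rceil$ times and returns the empirically best one.

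ABA runs NE if $N<\max\{10^5,\delta^{-4}\}$. Otherwise, put

$$\Lambda=\log\frac2\delta,\qquad q=\frac\delta2+\frac{\sqrt{6\log N}}{N^{3/8}},\qquad T=\Big\lceil\frac{\log(2N^{1/4})}{\log(1/q)}\Big\rceil.$$

In round $\ell=1,\dots,T+1$, ABA pulls each surviving arm $\ell\lceil2\Lambda/((1-1/e)\nu)^2\rceil\ge5\ell\Lambda/\nu^2$ times and keeps the empirically best fraction $q$. It then runs NE with parameters $(\nu/e,\delta/e)$ on the union $B$ of the survivors and $N^{7/8}/2$ uniformly random arms. We round set sizes up. (The published pseudocode puts a floor around $q$ itself, which we read as a misprint.)

**Lemma C.1.** *Let $X$ be the largest mean minus the mean of the returned arm. For NE, and for ABA with $\delta\le0.05$, there are numbers $\lambda>0$ and $\eta\ge0$, depending only on $(N,\nu,\delta)$, and an event $M$ such that*

$$\mathbb P(M)\le\eta,\qquad\mathbb E\,e^{\lambda(X\mathbf 1_{M^c}-\nu)}\le\delta-6\eta.$$

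*Proof.* Suppose that each arm of a set $A$ is pulled $m$ times afresh, and let $\xi_a$ be the error of its empirical mean. Hoeffding's lemma (Hoeffding, 1963) gives $\mathbb Ee^{t\xi_a}\le e^{t^2/(8m)}$ for all real $t$.

Fix $b\in A$, $t>0$ and conjugate exponents $p,p'$. Suppose that, on an event $E$, at least $|A|/c$ arms satisfy $\xi_a-\xi_b\ge Y$, where $Y$ is any random variable. On $E$ we then have $e^{tY}\le e^{-t\xi_b}\big(\frac c{|A|}\sum_ae^{pt\xi_a}\big)^{1/p}$. Whatever the dependence between arms, Hölder's inequality yields

$$\mathbb E[e^{tY}\mathbf 1_E]\le c^{1/p}\exp\frac{(p+p')t^2}{8m}.\tag{7}$$

**NE.** Let $b$ be a best arm. The returned arm $a$ satisfies $\xi_a-\xi_b\ge X$. With $c=N$, $p=2$ and $t=\lambda=m\nu$, inequality (7) gives $\mathbb Ee^{\lambda(X-\nu)}\le\sqrt N e^{-m\nu^2/2}\le\delta$. Take $M=\emptyset$ and $\eta=0$.

**ABA.** We may assume $N\ge\max\{10^5,\delta^{-4}\}$. As in Hassidim et al. (2020), the random arms take care of near-ties. Let $M$ be the event that they miss the $\lceil N^{3/8}\rceil$ best arms. Then

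$$\mathbb P(M)\le e^{-N^{1/4}/2}\le e^{-1/(2\delta)}\le\delta/1000=:\eta.$$

Let $b$ be a best arm. Put $Y=(\mu(b)-\max_B\mu)\mathbf 1_{M^c}$ and $\lambda=4\Lambda/\nu$. If $Y>0$, then $b$ is dropped in some round. Let $E_\ell$ be the event that $Y>0$ and this round is $\ell$.

On $E_\ell$, fewer than $N^{3/8}$ arms have mean above $\max_B\mu$, and none of them survives the last round. Every earlier round keeps at least

$$Nq^T\ge qN^{3/4}/2\ge4N^{3/8}$$

arms. So at least three quarters of the survivors of round $\ell$ have $\mu(a)\le\mu(b)-Y$. Each of them was ranked above $b$, and hence has $\xi_a-\xi_b\ge Y$.

Apply (7), given the earlier rounds, with $c=\frac43e^\Lambda$, $p=2$ and $t=\ell\lambda$. This gives $\mathbb E[e^{\ell\lambda Y}\mathbf 1_{E_\ell}]\le\sqrt{4/3}\,e^{(0.5+1.6\ell)\Lambda}$. The variable $V=e^{\lambda Y-2.2\Lambda}$ satisfies $V\le1+\sum_\ell V^\ell\mathbf 1_{E_\ell}$. Since $e^\Lambda\ge40$,

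$$\mathbb EV\le1+\sqrt{4/3}\sum_{\ell\ge1}40^{\,0.5-0.6\ell}<1.9.$$

Let $Z$ be $\max_B\mu$ minus the mean of the returned arm. Put $L=\log(e|B|/\delta)$. As $|B|\ge\delta^{-7/2}/2$, we have $L\ge3\Lambda$. The final stage uses $m\ge2e^2L/\nu^2$ pulls per arm. Apply (7) to a best arm of $B$ with $c=|B|\le e^L$, $t=\lambda$ and $p=eL/\Lambda\ge8$:

$$\mathbb E[e^{\lambda Z}\mid\text{earlier stages}]\le\exp\Big(\frac\Lambda e\Big(2+\frac1{p-1}\Big)\Big)\le e^{0.8\Lambda}.$$

Finally, $X\mathbf 1_{M^c}\le Y+Z$, so

$$\mathbb Ee^{\lambda(X\mathbf 1_{M^c}-\nu)}\le1.9\,e^{(2.2+0.8-4)\Lambda}=0.95\,\delta\le\delta-6\eta.\qquad\square$$

### C.2 Completing the proof

The claim is trivial if $\mathrm{OPT}=0$, so assume $\mathrm{OPT}>0$. Keep $O$, $o_i$ and $H_i$ from Section B, but let the routine run on its own samples and coins, which are independent of the orderings. Lemma C.1 applies to call $i$ conditionally on $(\pi_i,\mathbf s_{i-1})$ and provides $X_i,M_i,\lambda_i,\eta_i$.

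For $a\in O$, let $w_i(a)=g(a\,|\,\mathbf s_{i-1}\cup\{a'\in O:a'<a\})$. Then $0\le w_i(a)\le g_i(a)$, and

$$\mathrm{OPT}-F(\mathbf s_{i-1})\le\sum_{a\in O}w_i(a)=F(\mathbf s_{i-1}\cup O)-F(\mathbf s_{i-1})\le\mathrm{OPT}.$$

On $H_i$ we have

$$g_i(s_i)\ge w_i(o_i)-X_i\mathbf 1_{M_i^c}-w_i(o_i)\mathbf 1_{M_i}.$$

Define the following functions of $W$:

$$x_i=\mathbb E[X_i\mathbf 1_{M_i^c}\mid W,H_i],\quad y_i=\mathbb E[w_i(o_i)\mathbf 1_{M_i}\mid W,H_i],\quad D_i=\mathrm{OPT}-\mathbb E[F(\mathbf s_i)\mid W].$$

Since $\pi_i$ is independent of $(W,\mathbf s_{i-1})$, the computation (6) gives

$$D_i\le\beta D_{i-1}+(1-\epsilon)(x_i+y_i).$$

The event $H_i$ is independent of $W$. Hence Markov's inequality, Jensen's inequality and Lemma C.1 give

$$\mathbb P(x_i>\nu_i)\le\mathbb Ee^{\lambda_i(x_i-\nu_i)}\le\delta_i-6\eta_i.$$

Also $\mathbb Ey_i\le\eta_i\mathrm{OPT}/k$, so $\sum_iy_i>\mathrm{OPT}/(6k)$ with probability at most $6\sum_i\eta_i$. By (5), with probability at least $1-\delta$,

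$$D_k\le\Big(\beta^k+\frac1{6k}\Big)\mathrm{OPT}+\nu.$$

It remains to note that

$$\beta^k\le\Big(1-\frac1k\Big)^k+\epsilon\le\frac1e\Big(1-\frac1{2k}\Big)+\epsilon\le\frac1e+\epsilon-\frac1{6k}.$$

The first inequality holds because $x^k$ is $k$-Lipschitz on $[0,1]$, and the third because $2e<6$. The second is clear for $k=1$. For $k\ge2$, it follows from

$$1+k\log\Big(1-\frac1k\Big)=-\sum_{j\ge1}\frac{1}{(j+1)k^j}\le-\sum_{j\ge1}\frac1{j(2k)^j}=\log\Big(1-\frac1{2k}\Big).\qquad\square$$
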